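\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{\Large The Exact Accuracy of the Kaplan--Meier Bootstrap\\ on the Whole Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the error of Efron's bootstrap for the Kaplan--Meier process on the whole support of a continuous survival function $S$. For every sample size $n$ and every censoring survival function $G$, the Wasserstein distance in supremum norm between the conditional bootstrap law and the true sampling law, averaged over the data, lies between two absolute multiples of
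\[
\sup_t \frac{\log(1+nS(t)G(t))}{\sqrt n\,G(t)}.
\]
We also find the exact order of the distance to the Gaussian limit. The consistency theorem of \citet{dobler} thereby becomes a two-sided finite-sample bound, and its integrability condition is removed. As an application, bootstrap confidence bands for the entire survival curve have coverage error at most $n^{-1/2}$ times a power of $\log n$ whenever $G\ge cS^\beta$ for some $c>0$ and $\beta<1$.
\end{abstract}

\section{Introduction}

The bootstrap of \citet{efron} for right-censored data resamples the observed pairs of times and censoring indicators. \citet{akritas} and \citet{losingh} proved that it is consistent for the Kaplan--Meier estimator on intervals where a positive fraction of the population remains at risk, and \citet{hy} gave rates of strong approximation. Such intervals do not suffice if one wants a band for the entire survival curve, or inference on the mean life-time.

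Let $S=1-F$ be the continuous survival function of interest, $\tau$ the right end point of its support, and $G$ the survival function of the censoring times. Under the condition
\begin{equation}\label{eq:gill}
\int_0^\tau \frac{\mathrm dF}{G_-}<\infty,
\end{equation}
\citet{gill} and \citet{ying} showed that the Kaplan--Meier process converges weakly on $D[0,\tau]$. Under the same condition, \citet[Theorem~1]{dobler} showed that the bootstrapped process has the same conditional limit in probability. His theorem leaves open how large the bootstrap error is, how it depends on the censoring, and what happens if \eqref{eq:gill} fails.

We answer these questions by showing that the error is, up to absolute constants,
\begin{equation}\label{eq:rho}
\rho_n=\sup_{0\le t<\tau}\frac{\log(1+nS(t)G(t))}{\sqrt n\,G(t)}.
\end{equation}
Both the upper and the lower bound hold for each individual triple $(n,S,G)$. Without censoring, $\rho_n$ is the rate $n^{-1/2}\log n$ of \citet{kmt}. If $G=S^\beta$ with $\beta>0$, it has order $n^{-(1-\beta)/(2+2\beta)}$.

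Much quantitative theory is available for the estimator itself. Strong approximations go back to \citet{bch} and \citet{mr}, and \citet{csorgo96} obtained approximations up to large order statistics under arbitrary censoring. \citet{chenlo} characterized rates of uniform convergence on the whole line, and \citet{blm} proved an exponential inequality for the error weighted by $G$.

The bootstrap poses an additional difficulty. To approximate a \emph{conditional} law by a coupling, we need an approximating process that is independent of the data. For uncensored data, weighted approximations of the bootstrap are due to \citet{cm}. \citet{chk} reached the rate $n^{-1/2}\log n$, but in an unconditional coupling; cf.\ \citet[Appendix~E.4]{cmu}. The usual conditional argument first gives a Brownian bridge evaluated at the empirical distribution function. It then removes this time change through the modulus of continuity, at a cost of $n^{-1/4}$ up to logarithms; see Theorem~2 and Corollary~1 of \citet{rv} for the Bayesian bootstrap. We avoid this loss by building a second bridge from data-dependent Haar coefficients of the first. The resulting conditional Hungarian construction is, to our knowledge, new even without censoring.

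Section~\ref{sec:prelim} fixes the notation, recalls the known limit theorems and evaluates the rates. Section~\ref{sec:main} contains the two-sided bound and the weighted coupling behind it. Confidence bands and integrals of the survival function are treated in Section~\ref{sec:app}, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Appendix.

\section{Preliminary Results}\label{sec:prelim}

Let $T_1,\dots,T_n$ be i.i.d.\ positive life-times with continuous survival function $S=1-F$, and put $A=-\log S$ and $\tau=\inf\{t:S(t)=0\}\le\infty$. The censoring times $C_1,\dots,C_n\in[0,\infty]$ are i.i.d., independent of the life-times, and have an arbitrary survival function $G$. The data $\X$ consist of the pairs $(X_i,\delta_i)=(T_i\wedge C_i,\ind\{T_i\le C_i\})$. We write
\[
H=SG,\qquad h(t)=P(X_1\ge t)=S(t)G(t-).
\]
For weights $w=(w_1,\dots,w_n)$ let $N^w(t)=\sum_i w_i\delta_i\ind\{X_i\le t\}$ and $Y^w(t)=\sum_i w_i\ind\{X_i\ge t\}$, and define, with $0/0=0$,
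\[
S^w(t)=\prod_{s\le t}\Big(1-\frac{N^w(s)-N^w(s-)}{Y^w(s)}\Big).
\]
Unit weights give the Kaplan--Meier estimator $\wh S_n$. Multinomial$(n;1/n,\dots,1/n)$ weights independent of $\X$ give Efron's bootstrap version $S_n^*$. We study
\[
Z_n=\sqrt n(\wh S_n-S)\qquad\text{and}\qquad Z_n^*=\sqrt n(S_n^*-\wh S_n)
\]
in the norm $\|f\|=\sup_{0\le t<\tau}|f(t)|$. Both processes are a.s.\ left-continuous at $\tau$, so including $\tau$ would change nothing. With a Brownian motion $B$, put
\[
W=S\cdot(B\circ\sigma^2),\qquad \sigma^2(t)=\int_0^t\frac{\mathrm dA}{h}.
\]
This process is defined on $\{h>0\}$. Whenever we use it on all of $[0,\tau)$, we assume that $G>0$ on $[0,\tau)$. The following known results are our point of comparison and are not used in the proofs.

\begin{lemma}\label{lem:known}
Suppose that \eqref{eq:gill} holds.

\textnormal{(a) \citep{gill,ying}} $Z_n$ converges in distribution to $W$ on $D[0,\tau]$.

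\textnormal{(b) \citep[Theorem 1]{dobler}} Given the data, $Z_n^*$ converges in distribution to $W$ on $D[0,\tau]$, in probability.
\end{lemma}

Let $V$ stand for $Z_n$ or $W$. An \emph{admissible coupling} is a probability space that carries the data $\X$ and the bootstrap weights, with their correct joint law, together with a copy $\wt V$ of $V$ that is \emph{independent of $\X$}. Writing $\|\cdot\|_p$ for the $L^p$-norm of a random variable, we set
\[
d_p(Z_n^*,V)=\inf\big\|\,\|Z_n^*-\wt V\|\,\big\|_p\in[0,\infty],\qquad p\ge1,
\]
where the infimum runs over all admissible couplings. Given $\X$, the two processes have the laws $\mathcal L(Z_n^*\mid\X)$ and $\mathcal L(V)$. Thus $d_p$ is a Wasserstein distance between these laws, averaged over the data. In every admissible coupling,
\begin{equation}\label{eq:BL}
\big|\E[f(Z_n^*)\mid\X]-\E f(V)\big|\le\E\big[\|Z_n^*-\wt V\|\;\big|\;\X\big]
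\end{equation}
for all bounded measurable $f$ that are $1$-Lipschitz for $\|\cdot\|$. These include the bounded $1$-Lipschitz functions for the Skorohod metric. Hence $d_1(Z_n^*,W)\to0$ implies the conclusion of Lemma~\ref{lem:known}(b) when \eqref{eq:gill} holds.

Let $\phi(x)=x^{-1}\log(1+x)$ and $\phi(0)=1$. This function decreases and satisfies $\phi(x)\le(1+x)^{-1/2}$. Define the local rate
\[
r_n(t)=\sqrt n\,S(t)\,\phi(nh(t)).
\]
Since $S$ is continuous and $h(t+)=H(t)\le h(t)$, we have
\[
\rho_n:=\sup_{t<\tau}r_n(t)=\sup_{t<\tau}\sqrt n\,S(t)\,\phi(nH(t)).
\]
This is \eqref{eq:rho}, with the quotient read as $\sqrt nS(t)$ where $G(t)=0$. Finally, let
\[
t_n=\sup\{t\ge0:nh(t)\ge1\},\qquad \gamma_n=\E\sup_{t_n\le t<\tau}|W(t)|,\qquad v(t)=\int_t^\tau\frac{\mathrm dF}{G_-}.
\]
Note that $t_n<\tau$ and $nH(t_n)\le1\le nh(t_n)$.

\begin{lemma}\label{lem:rates}
\textnormal{(a)} $\sqrt nS(t_n)\le\rho_n/\log2$.

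\textnormal{(b)} $\rho_n\to0$ if and only if $G>0$ on $[0,\tau)$ and $S(t)/G(t)\to0$ as $t\uparrow\tau$.

\textnormal{(c)} Under \eqref{eq:gill} we have, for $t<\tau$ and $x>0$, that $S(t)/G(t)\le v(t)$,
\[
\E\sup_{t\le s<\tau}|W(s)|\le5\sqrt{v(t)},\qquad
P\Big(\sup_{t\le s<\tau}|W(s)|>3x\Big)\le4e^{-x^2/(2v(t))}.
\]

\textnormal{(d)} Let $a_n(0)=n^{-1/2}\log n$ and $a_n(\beta)=n^{-(1-\beta)/(2+2\beta)}$ for $\beta>0$. If $G=S^\beta$ on $[0,\tau)$ with $\beta\ge0$, then $\rho_n\asymp a_n(\beta)$. If
\begin{equation}\label{eq:poly}
G\ge cS^\beta\ \text{ on }[0,\tau)\quad\text{for some }c>0\text{ and }\beta\in[0,1),
\end{equation}
then $v\le S^{1-\beta}/(c(1-\beta))$ and $\rho_n+\gamma_n=O(a_n(\beta))$.
\end{lemma}

\section{Main Results}\label{sec:main}

Throughout, $K$ denotes a positive absolute constant and $K_p$ a constant of the form $Kp^K$. Their values may change between occurrences, but they never depend on $n$, $S$ or $G$.

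\begin{thm}\label{thm:main}
Let $n\ge1$ and $p\ge1$, let $S$ be continuous, and let $G$ be arbitrary.

\textnormal{(a)} The distance between the bootstrap law and the sampling law satisfies
\[
\rho_n/256\le d_p(Z_n^*,Z_n)\le K_p\,\rho_n .
\]

\textnormal{(b)} If $G>0$ on $[0,\tau)$, then
\[
K^{-1}(\rho_n+\gamma_n)\le d_p(Z_n^*,W)\le K_p\,(\rho_n+\gamma_n).
\]

\textnormal{(c)} In every admissible coupling with $V=Z_n$ or $V=W$,
\[
P\big(\|Z_n^*-\wt V\|<\varepsilon\rho_n\big)\le64\,\varepsilon\qquad\text{for all }\varepsilon>0.
\]
This remains true if $Z_n^*$ is replaced by any right-continuous process that is constant on each interval free of uncensored observations.
\end{thm}

By part (c), the lower bound is not caused by rare events: $\rho_n$ is also the exact order in probability. Moreover, no other reweighting of the observations can improve on Efron's bootstrap by more than a constant factor in this distance. Combining the theorem with Lemma~\ref{lem:rates} gives the following statements, the first of which contains Lemma~\ref{lem:known}(b).

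\begin{cor}\label{cor:main}
Let $p\ge1$.

\textnormal{(a)} Under \eqref{eq:gill}, $d_p(Z_n^*,W)\le K_p(\rho_n+\sqrt{v(t_n)})\to0$.

\textnormal{(b)} Under \eqref{eq:poly}, $d_p(Z_n^*,Z_n)$ and $d_p(Z_n^*,W)$ are $O(a_n(\beta))$. Both have exactly this order if $G=S^\beta$.

\textnormal{(c)} $d_p(Z_n^*,Z_n)\to0$ if and only if $G>0$ on $[0,\tau)$ and $S(t)/G(t)\to0$ as $t\uparrow\tau$.
\end{cor}

For example, $G=S\log(e/S)$ violates \eqref{eq:gill} but satisfies the condition in (c). The condition $\int_0^\tau G_-^{-3}\dd F<\infty$, which \citet{dobler} uses for variance estimation, implies \eqref{eq:poly} with $\beta=1/3$ and hence the rate $O(n^{-1/4})$.

The upper bounds come from a single coupling whose accuracy is controlled at each point of time.

\begin{thm}\label{thm:coupling}
For all $n$, continuous $S$ and arbitrary $G$ there is a probability space carrying $\X$, the bootstrap weights, copies $\wt Z_n$ of $Z_n$ and $\wt W$ of $W$, and a random variable $\Delta_n$, with the following properties. The pair $(\wt Z_n,\wt W)$ is independent of $\X$, we have $\|\Delta_n\|_p\le K_p$ for all $p\ge1$, and almost surely
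\begin{align}
|Z_n^*(t)-\wt W(t)|+|\wt Z_n(t)-\wt W(t)|&\le\Delta_n\,r_n(t), &&0\le t\le t_n,\label{eq:bulk}\\
|Z_n^*(t)|+|\wt Z_n(t)|&\le\Delta_n\sqrt n\,S(t_n), &&t_n\le t<\tau.\label{eq:tail}
\end{align}
\end{thm}

\begin{rem}\label{rem:as}
(a) On a fixed interval $[0,t]$ with $h(t)>0$, the error in \eqref{eq:bulk} is $O_P(n^{-1/2}\log n)$, however heavy the later censoring is.

(b) Markov's inequality with $p=2\log n$ gives $P(\Delta_n>(\log n)^K)\le n^{-2}$ for $n\ge3$. In the coupling of Theorem~\ref{thm:coupling}, the right-hand side of \eqref{eq:BL} is a function of the first $n$ observations, and the same argument applies to it. By the Borel--Cantelli lemma, the left-hand side of \eqref{eq:BL} with $V=Z_n$ is therefore $O(\rho_n(\log n)^K)$ almost surely, uniformly in $f$.
\end{rem}

\section{Applications}\label{sec:app}

Under heavy censoring, $\rho_n$ is determined by the far tail of $S$. The local bound \eqref{eq:bulk} gives faster rates for statistics that depend little on this region.

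\subsection*{Confidence Bands for the Whole Survival Function}

Fix $\alpha\in(0,1)$ and let $q_n^*$ be the $(1-\alpha)$-quantile of the conditional law of $\|Z_n^*\|$ given $\X$.

\begin{thm}\label{thm:band}
Under \eqref{eq:poly} there is a constant $\kappa$, depending only on $\beta$, such that
\[
P\Big(|\wh S_n(t)-S(t)|\le\frac{q_n^*}{\sqrt n}\ \text{ for all }t\in[0,\tau]\Big)
=1-\alpha+O\Big(\frac{(\log n)^\kappa}{\sqrt n}\Big).
\]
\end{thm}

The power of $n$ in this bound is the same for all $\beta<1$, although the rate $a_n(\beta)$ for the whole process deteriorates as $\beta\uparrow1$.

\subsection*{Integrals of the Survival Function}

Let $\tau<\infty$. The function $t\mapsto\int_t^\tau S(u)\dd u$ is the numerator of the mean residual life-time, and its value at $0$ is the mean life-time. Integrating \eqref{eq:bulk} and \eqref{eq:tail} yields
\[
\sup_{t\le\tau}\Big|\int_t^\tau Z_n^*(u)\dd u-\int_t^\tau\wt Z_n(u)\dd u\Big|
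\le\Delta_n\Big(\int_0^{t_n}r_n(u)\dd u+\sqrt n\,S(t_n)(\tau-t_n)\Big).
\]
Take, for instance, $S(t)=1-t$ and $G=S^\beta$, so that $S(t_n)=n^{-1/(1+\beta)}$. The bracket is then $O(n^{-1/2}\log n)$ for $\beta<1$, $O(n^{-1/2}\log^2n)$ for $\beta=1$, and $O(n^{-(3-\beta)/(2+2\beta)})$ for $\beta>1$. So the bootstrap is consistent for these integrals for all $\beta<3$, whereas \eqref{eq:gill} requires $\beta<1$.

\section{Discussion}\label{sec:disc}

The single quantity $\rho_n$ describes the accuracy of Efron's bootstrap for the Kaplan--Meier process, for every sample size and every censoring distribution. The proof of the lower bound explains its form. The bootstrap process cannot move between observed failures, while the process it imitates does move there. By the upper bound, all other sources of error together are at most a constant multiple of this one.

Our lower bounds concern the law of the whole process in supremum norm. A particular statistic may be approximated much better, as Theorem~\ref{thm:band} shows, and we do not claim that the coverage error in that theorem is optimal. Nor have we optimized the growth of $K_p$. It would be interesting to know whether $\Delta_n$ can be given exponential tails, and which quantity replaces $\rho_n$ for discrete life-times or in multistate models.

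\vspace{.5cm}
\noindent{\Large\textbf{Appendix}}
\appendix

\medskip
The proofs in Appendix~\ref{app:proofs} use two tools, which are established independently of them: a linearization up to time $t_n$ (Appendix~\ref{app:lin}) and a conditional Hungarian construction (Appendix~\ref{app:kmt}).

We call a random variable $\xi$ \emph{moderate} if $\|\xi\|_p\le K_p$ for all $p\ge1$, uniformly in $n$, $S$ and $G$. It suffices to check $p\ge2$. Variables with uniformly exponential tails are moderate. So are sums and products of two moderate variables, by the inequalities of Minkowski and H\"older.

Put $y(t)=nh(t)$ and $\ell(x)=\log(e+x)$. The function $\ell(x)/\sqrt x$ decreases, and $\ell(ax)\le\ell(x)+\log a$ for $a\ge1$. For $x\ge1$ we have $\ell(x)\le2\log(1+x)$. We also use the elementary inequality
\begin{equation}\label{eq:pvalue}
P(h(X_1)<x)\le x,\qquad x>0.
\end{equation}

Let $\lambda$ be $n$ times Lebesgue measure on $[0,1]$. For a uniform sample $U=(U_1,\dots,U_n)$ and a vector $a\in\mathbb R^n$, write
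\[
\nu(J)=\sum_i\ind\{U_i\in J\},\qquad \nu^a(J)=\sum_ia_i\ind\{U_i\in J\}.
\]
A continuous function on $[0,1]$ is identified with the additive set function given by its increments over finite unions of intervals. If $\mu$ is the sum of such a set function and a finite signed measure, we put
\[
\|\mu\|_\ell=\sup_{0\le u\le1}\frac{|\mu[0,u]|}{\ell(n\min(u,1-u))}.
\]
Every interval $J$ contained in $[0,a]$ or in $[1-a,1]$ then satisfies
\begin{equation}\label{eq:interval}
|\mu(J)|\le2\|\mu\|_\ell\,\ell(na).
\end{equation}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
(a) Since $nH(t_n)\le1$, we have $\rho_n\ge\sqrt nS(t_n)\phi(1)$.

(b) If $G(t)=0$ for some $t<\tau$, then $\rho_n\ge\sqrt nS(t)\to\infty$. Otherwise,
\[
\sqrt nS\,\phi(nH)=\sqrt{S/G}\cdot\sqrt{nH}\,\phi(nH).
\]
The function $\sqrt x\phi(x)$ is bounded by $1$ and vanishes at infinity, which proves sufficiency. For necessity, take $n=\lceil1/H(t)\rceil$. Then $nH(t)\in[1,2]$, so that $\sqrt{S(t)/G(t)}\le K\rho_n$, and $n\to\infty$ as $t\uparrow\tau$.

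(c) The first claim holds because $G(s-)\le G(t)$ for $s>t$. Since $\int_0^t\mathrm dA/S\le1/S(t)$, it follows that $\operatorname{Var}W(t)\le S(t)/G(t)\le v(t)$. The process $M_0(s)=\int_t^sS\dd(B\circ\sigma^2)$ is a continuous Gaussian martingale with total variance $v(t)$. As in \citet[Lemma~2.9]{gill}, integration by parts gives
\[
W(s)=\frac{S(s)}{S(t)}W(t)+M_0(s)-S(s)\int_t^sM_0\dd(1/S).
\]
Hence $\sup_{s\ge t}|W(s)|\le|W(t)|+2\sup|M_0|$. Doob's $L^2$-inequality and the exponential maximal inequality yield the two bounds.

(d) If $G\ge cS^\beta$, the substitution $x=cnS^{1+\beta}$ shows that
\[
\rho_n\le\sqrt n\,(cn)^{-1/(1+\beta)}\sup_{0<x\le cn}x^{1/(1+\beta)}\phi(x),
\]
with equality if $G=S^\beta$ and $c=1$. The supremum equals $\log(1+cn)$ if $\beta=0$, and it has a finite positive limit if $\beta>0$. The bound on $v$ follows by integration. Finally, $cS(t_n)^{1+\beta}\le1/n$, so part (c) gives $\gamma_n=O(n^{-(1-\beta)/(2+2\beta)})$.
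\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} In the coupling of Theorem~\ref{thm:coupling}, which is proved next, Lemma~\ref{lem:rates}(a) gives
\[
\|Z_n^*-\wt Z_n\|\le2\Delta_n\rho_n,\qquad
\|Z_n^*-\wt W\|\le2\Delta_n\rho_n+\sup_{t_n\le t<\tau}|\wt W(t)|.
\]
The last supremum has $L^p$-norm at most $K\sqrt p\,\gamma_n$, by the equivalence of Gaussian moments \citep[Corollary~3.2]{lt}.

\emph{Proof of (c).} Fix $t<\tau$ and $b\ge8$, and put
\[
m=nH(t),\qquad k=\lceil b/\phi(m)\rceil\le2b/\phi(m),\qquad d=\frac{\sqrt nS(t)}{2k}.
\]
We have $k\ge b\sqrt{1+m}$ and $m/k\le\frac18\log(1+m)$. Therefore
\begin{equation}\label{eq:kb}
ke^{-4m/k}\ge b.
\end{equation}
Choose $t=x_0<\dots<x_k<\tau$ with $S(x_j)=S(t)(1-j/(2k))$, and call the intervals $(x_{j-1},x_j]$ blocks. A block is \emph{empty} for a sample if it contains no uncensored observation of that sample.

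Let $\mathcal E$ be the event that $\wt V$ has an increment of modulus at least $d$ over some block that is empty for $\X$. The increment of $Z_n^*$ over such a block is zero, and this is the only property of $Z_n^*$ that we use. On $\mathcal E$ we thus have
\begin{equation}\label{eq:onE}
\|Z_n^*-\wt V\|\ge\frac d2\ge\frac{\sqrt nS(t)\phi(m)}{8b}.
\end{equation}
We claim that $P(\mathcal E^c)\le8/b$.

Let $N_0$ be the number of empty blocks for a sample of size $n'\in\{n,2n\}$. One observation is uncensored and falls into the $j$th block with a probability $p_j\le m/(2nk)\le1/2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$ and \eqref{eq:kb}, we get $\E N_0\ge ke^{-2m/k}\ge b$. Since $1-p_i-p_j\le(1-p_i)(1-p_j)$, the indicators of emptiness have non-positive covariances, so $\operatorname{Var}N_0\le\E N_0$. By Chebyshev's inequality,
\begin{equation}\label{eq:empty}
P\big(N_0<\tfrac12ke^{-2m/k}\big)\le4/b.
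\end{equation}

Let $V=Z_n$. The probability of $\mathcal E$ depends only on the law of $(\X,\wt V)$, which is a product law. So we may assume that $\wt V$ is computed from a second, independent sample. Over a block that is empty for both samples, $\wt V$ increases by exactly $d$. Hence \eqref{eq:empty} with $n'=2n$ proves the claim.

Let $V=W$, so that $m>0$. Given $\wt V(x_0),\dots,\wt V(x_{j-1})$, the $j$th increment is normal with variance
\[
S(x_j)^2\int_{x_{j-1}}^{x_j}\frac{\mathrm dF}{Sh}\ \ge\ \frac{S(t)^2}{4}\cdot\frac1{2kH(t)}=\frac{d^2k}{2m}.
\]
A standard normal $\xi$ satisfies $P(|\xi+a|\ge z)\ge P(|\xi|\ge z)\ge\frac12e^{-z^2}$ for all real $a$ and $z\ge0$. So the increment has modulus at least $d$ with conditional probability at least $\frac12e^{-2m/k}$. Now condition on $\X$, which is independent of $\wt V$, and apply this bound successively to the empty blocks. By \eqref{eq:empty} with $n'=n$ and by \eqref{eq:kb},
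\[
P(\mathcal E^c)\le\frac4b+\exp\big(-\tfrac14ke^{-4m/k}\big)\le\frac4b+e^{-b/4}\le\frac8b.
\]

The claim is proved. For $\varepsilon\le1/64$, take $b=1/(8\varepsilon)$ in \eqref{eq:onE} to obtain
\[
P\big(\|Z_n^*-\wt V\|<\varepsilon\sqrt nS(t)\phi(nH(t))\big)\le64\varepsilon.
\]
For larger $\varepsilon$ this is trivial. Part (c) follows along a sequence of points $t$ for which $\sqrt nS(t)\phi(nH(t))$ increases to $\rho_n$.

\emph{Lower bounds in (a) and (b).} Part (c) with $\varepsilon=1/128$ gives $\E\|Z_n^*-\wt V\|\ge\rho_n/256$ in every admissible coupling. By \eqref{eq:tail} and Lemma~\ref{lem:rates}(a), $\E\sup_{t\ge t_n}|Z_n^*(t)|\le K\rho_n$, and this expectation does not depend on the coupling. Hence
\[
\gamma_n\le\E\|Z_n^*-\wt W\|+K\rho_n\le(1+256K)\,\E\|Z_n^*-\wt W\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Following the idea of \citet{bch}, we encode both types of observations in one uniform variable. Let $\pi=P(\delta_1=1)$ and $\delta(u)=\ind\{u<\pi\}$. Quantile transformations of the two subdistributions give a function $X(u)$, non-increasing on $(0,\pi)$ and non-decreasing on $(\pi,1)$, such that $(X(U_1),\delta(U_1))$ has the law of $(X_1,\delta_1)$. Late observations thus correspond to the two ends of $[0,1]$. The points $0,\pi,1$ play no role and are omitted.

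We work on the space of Lemma~\ref{lem:kmt}. Generate $\X$ from $U$ and use the weights $w$ for the bootstrap. Let $\wt Z_n$ be the Kaplan--Meier process of the sample generated from $\wt U$.

\emph{The linear term.} For $h(t)>0$, $z>0$ and $s\ge0$, put
\[
I_{t,z}=\{u<\pi:X(u)\le t,\ h(X(u))<1/z\},\qquad J_s=\{u:X(u)\ge s\}.
\]
By monotonicity and \eqref{eq:pvalue}, $I_{t,z}$ is an interval contained in $[0,1/z]$. It is empty for $z\ge1/h(t)$. The set $J_s$ is a disjoint union of two intervals, contained in $[0,h(s)]$ and $[1-h(s),1]$ respectively. Define
\[
L\mu(t)=\int_0^{1/h(t)}\mu(I_{t,z})\dd z-\int_0^t\mu(J_s)\frac{\mathrm dA(s)}{h(s)}.
\]
If $\mu$ is a signed measure, Fubini's theorem gives $L\mu(t)=\int\psi_t\dd\mu$, where
\[
\psi_t(u)=\frac{\delta(u)\ind\{X(u)\le t\}}{h(X(u))}-\int_0^{t\wedge X(u)}\frac{\mathrm dA}{h}.
\]
The process $\psi_t(U_1)$ is the integral of $1/h$ with respect to the counting process martingale of one observation. So it is centred and has covariance $\sigma^2(s\wedge t)$. In the notation of Appendix~\ref{app:lin},
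\begin{equation}\label{eq:Lnu}
L\lambda=0,\qquad \frac1nL\nu^w(t)=\int_0^t\frac{\mathrm dM^w}{y}.
\end{equation}

The Brownian bridge $B^\circ$ of Lemma~\ref{lem:kmt} has the same covariances as $J\mapsto\ind\{U_1\in J\}$. Hence $LB^\circ$ is a centred Gaussian process with covariance $\sigma^2(s\wedge t)$. The interval $I_{t,z}$ depends on $t$ only through the end point $P(X_1>t,\delta_1=1)$, which is continuous in $t$. By dominated convergence, $LB^\circ$ has continuous paths. Therefore $\wt W=-S\cdot LB^\circ$ is a copy of $W$. The pair $(\wt Z_n,\wt W)$ is a function of $(\wt U,B^\circ)$ and is thus independent of $\X$.

\emph{A bound for $L$.} Since $\ell(x)/\sqrt x$ decreases, we have for $z\le1/h(t)$ and $s\le t$
\[
\ell(n/z)\le\frac{\ell(y(t))}{\sqrt{zh(t)}},\qquad
\frac{\ell(y(s))}{h(s)}\le\frac{\ell(y(t))}{\sqrt{h(s)h(t)}}\le\frac{\ell(y(t))}{h(t)}\,e^{-(A(t)-A(s))/2}.
\]
Inserting \eqref{eq:interval} into the definition of $L$ and integrating, we obtain
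\begin{equation}\label{eq:Lbound}
|L\mu(t)|\le12\,\|\mu\|_\ell\,\frac{\ell(y(t))}{h(t)}.
\end{equation}

\emph{Conclusion.} Let $R^w$, $R$ and $\wt R$ be the remainders of Lemma~\ref{lem:lin} for the bootstrap sample, the original sample and the sample generated from $\wt U$. By \eqref{eq:Lnu}, on $[0,t_n]$,
\begin{align*}
Z_n^*-\wt W&=-n^{-1/2}S\cdot L(\nu^w-\nu-\sqrt nB^\circ)+\sqrt nS\cdot(R^w-R),\\
\wt Z_n-\wt W&=-n^{-1/2}S\cdot L(\wt\nu-\lambda-\sqrt nB^\circ)+\sqrt nS\cdot\wt R.
\end{align*}
By \eqref{eq:Lbound} and Lemmata~\ref{lem:lin} and~\ref{lem:kmt}, each term on the right is bounded, simultaneously for all $t\le t_n$, by a moderate variable times
\[
\sqrt nS(t)\,\ell(y(t))/y(t)\le2r_n(t).
\]
This proves \eqref{eq:bulk}. For $t\ge t_n$, the function $S$ and the three estimators lie between $0$ and their values at $t_n$. By Lemma~\ref{lem:lin}, these values are moderate multiples of $S(t_n)$. This proves \eqref{eq:tail}.
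\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
By Lemma~\ref{lem:rates}(c) and (d), $W$ extends to a non-zero centred Gaussian element of $C[0,\tau]$. So $\Psi(x)=P(\|W\|\le x)$ lies in $(0,1)$ for all $x>0$, and $\log\Psi$ is concave because Gaussian measures are log-concave \citep{borell}. A negative concave function on $(0,\infty)$ that tends to $0$ at infinity has slopes bounded away from $0$ and $\infty$ on compact intervals. Thus there is a unique $q>0$ with $\Psi(q)=1-\alpha$, and $\Psi$ is bi-Lipschitz near $q$.

Let $n$ be large and choose $u_n$ with $S(u_n)^{1-\beta}=(\log n)^{-2}$. Then $u_n\le t_n$, $v(u_n)=O((\log n)^{-2})$, and
\[
\sup_{t\le u_n}r_n(t)=O\big(n^{-1/2}(\log n)^{1+2\beta/(1-\beta)}\big).
\]
In the coupling of Theorem~\ref{thm:coupling}, consider the event
\[
\Omega_n=\Big\{\Delta_n\le(\log n)^K,\ \sup_{u_n\le t<\tau}|\wt W(t)|\le q/4\Big\}.
\]
Remark~\ref{rem:as}(b) and Lemma~\ref{lem:rates}(c) give $P(\Omega_n^c)=O(n^{-2})$.

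Since $\rho_n(\log n)^K\to0$, on $\Omega_n$ both $|Z_n^*|$ and $|\wt Z_n|$ are at most $q/2$ on $[u_n,\tau)$. On $[0,u_n]$, both processes differ from $\wt W$ by at most $\varepsilon_n=n^{-1/2}(\log n)^\kappa$, for a suitable $\kappa=\kappa(\beta)$. As $\wt W$ is independent of $\X$, it follows for all $x\ge3q/4$ that
\[
\Psi(x-\varepsilon_n)-P(\Omega_n^c\mid\X)\le P(\|Z_n^*\|\le x\mid\X)\le\Psi(x+\varepsilon_n)+P(\Omega_n^c\mid\X).
\]
The same inequalities hold for $\|\wt Z_n\|$ without conditioning.

By Markov's inequality, $P(\Omega_n^c\mid\X)\le1/n$ outside an event of probability $O(1/n)$. Outside this event, $|q_n^*-q|\le c'\varepsilon_n$ for a constant $c'$ that does not depend on $n$. Up to $O(1/n)$, the coverage probability therefore lies between the two numbers $P(\|Z_n\|\le q\pm c'\varepsilon_n)$. Both equal $1-\alpha+O(\varepsilon_n)$.
\end{proof}

\section{Linearization up to the Last Expected Observation}\label{app:lin}

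Let $w$ be either $(1,\dots,1)$ or the multinomial bootstrap weights. We place $w$ in the initial $\sigma$-field of the natural filtration of the data. Then $M^w=N^w-\int_0^\cdot Y^w\dd A$ is a weighted sum of the usual counting process martingales \citep[Chapter~II]{abgk}, and so it is a martingale. In contrast to \citet{akritas} and \citet{dobler}, we do not condition on the data here. The use of linear bounds for $S^w/S$ and $Y^w/y$ follows \citet{gill}.

\begin{lemma}\label{lem:lin}
Let $Q^w=S^w/S$ and $R^w=Q^w-1+\int_0^\cdot\mathrm dM^w/y$. Then
\[
\sup_{t\le t_n}Q^w(t)\qquad\text{and}\qquad\sup_{t\le t_n}\frac{y(t)}{\ell(y(t))}|R^w(t)|
\]
are moderate.
\end{lemma}

\begin{proof}
We drop the superscript $w$. Let $p\ge2$ and $t\le t_n$, so that $y(t)\ge1$. By Bernstein's inequality, a binomial variable $\xi$ with mean $m$ satisfies
\begin{equation}\label{eq:bin}
\|\xi-m\|_p\le K_p\sqrt{1+m}.
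\end{equation}

\emph{Step 1: Two maximal inequalities.} Given $w$, the process $Y(s)/y(s)$, $s\le t$, is a left-continuous martingale with mean $1$, because each $\ind\{X_i\ge s\}/h(s)$ is one. For unit weights, $Y(t)$ is binomial with mean $y(t)$. For bootstrap weights, it is binomial given $\X$, and its conditional mean is the number at risk in the original sample. Doob's inequality and one or two applications of \eqref{eq:bin} give
\begin{equation}\label{eq:Y}
\Big\|\sup_{s\le t}|Y(s)/y(s)-1|\Big\|_p\le K_p\,y(t)^{-1/2}.
\end{equation}

Next, every bounded predictable process $f$ satisfies
\begin{equation}\label{eq:M}
\Big\|\sup_{s\le t}\Big|\int_0^sf\,\frac{\mathrm dM}{y}\Big|\Big\|_p\le K_p\,y(t)^{-1/2}\Big\|\sup_{s\le t}|f(s)|\Big\|_{2p}.
\end{equation}
Indeed, the uncensored observations are a.s.\ distinct. So the quadratic variation of the integral at $t$ is at most $\Sigma\cdot\sup_{s\le t}f(s)^2$, where
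\[
\Sigma=\sum_i\frac{w_i^2\ind\{X_i\le t\}}{y(X_i)^2}\le\sum_{k\ge0}\frac1{4^ky(t)^2}\sum_iw_i^2\ind\{y(X_i)<2^{k+1}y(t)\}.
\]
Apply Minkowski's inequality given $\X$, and then \eqref{eq:pvalue} and \eqref{eq:bin}. This shows that the inner sum has $L^p$-norm at most $K_p2^ky(t)$. Hence $\|\Sigma\|_p\le K_p/y(t)$. Now \eqref{eq:M} follows from H\"older's inequality and the Burkholder--Davis--Gundy inequality, whose constant is at most $Kp$.

\emph{Step 2: Localization.} As long as $Y>0$, the product rule gives $\mathrm dQ=-Q_-\,\mathrm dM/Y$. Put $\chi=\ind\{Y\ge y/2,\ Q_-\le2\}$ and
\[
\bar Q=1-\int_0^\cdot\chi\,Q_-\frac{\mathrm dM}{Y},\qquad
\eta_t=\sup_{s\le t}\max\big(|\bar Q(s)-1|,\ |Y(s)/y(s)-1|\big).
\]
Since $0\le\chi Q_-y/Y\le4$, the bounds \eqref{eq:Y} and \eqref{eq:M} yield
\begin{equation}\label{eq:eta}
\|\eta_t\|_p\le K_p\,y(t)^{-1/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:good}
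\eta_t\le1/2\quad\text{implies}\quad\chi=1\ \text{ and }\ Q=\bar Q\le3/2\ \text{ on }[0,t].
\end{equation}
If $\eta_t\le1/2$, then $Y\ge y/2$ on $[0,t]$. Suppose that there is a first time $s\le t$ with $Q(s)\ge2$. Then $\chi=1$ on $[0,s]$, and so $Q(s)=\bar Q(s)\le3/2$, a contradiction. Thus $Q<2$ on $[0,t]$, and \eqref{eq:good} follows.

\emph{Step 3: The supremum of $Q$.} For $k\ge0$, let $s_k=\sup\{t:y(t)\ge2^k\}$ if $2^k\le n$, and $s_k=0$ otherwise. In the first case, $nH(s_k)\le2^k\le y(s_k)$. In both cases,
\[
S(s_k)\le2^kS(t_n).
\]
This is trivial if $s_k=t_n$, and it follows from $S(t_n)\ge1/n$ if $2^k>n$. In the remaining case it follows from $nS(s_k)G(s_k)\le2^k$, $nS(t_n)G(t_n-)\ge1$ and $G(s_k)\ge G(t_n-)$.

Let $k_*$ be the least $k\ge0$ with $\eta_{s_k}\le1/2$; it exists because $\eta_0=0$. By \eqref{eq:good} and the monotonicity of $S^w$, we have $\sup_{t\le t_n}Q(t)\le2\cdot2^{k_*}$. Moreover,
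\[
2^{k_*}=1+\sum_{k<k_*}2^k\le1+\sum_{k:\,2^k\le n}2^k(2\eta_{s_k})^4 .
\]
By \eqref{eq:eta}, the $k$th term of the last sum has $L^p$-norm at most $K_p2^{-k}$. This proves the first assertion.

\emph{Step 4: The remainder.} The bounded predictable process $f=\chi\cdot(1-\bar Q_-y/Y)$ satisfies $|f|\le4\eta_t$ on $[0,t]$. If $\eta_t\le1/2$, then $R=\int_0^\cdot f\dd M/y$ on $[0,t]$ by \eqref{eq:good}. Otherwise $4\eta_t^2>1$. In either case,
\[
\sup_{s\le t}|R(s)|\le\sup_{s\le t}\Big|\int_0^sf\,\frac{\mathrm dM}{y}\Big|
+4\eta_t^2\Big(1+\sup_{s\le t_n}Q(s)+\sup_{s\le t}\Big|\int_0^s\frac{\mathrm dM}{y}\Big|\Big).
\]
By \eqref{eq:M}, \eqref{eq:eta} and Step~3, the right-hand side has $L^p$-norm at most $K_p/y(t)$. Finally, $2^k\le y(t)<2^{k+1}$ implies $t\le s_k$, so that
\[
\sup_{t\le t_n}\frac{y(t)}{\ell(y(t))}|R(t)|\le K\max_{k:\,2^k\le n}\frac{2^k}{k+1}\sup_{s\le s_k}|R(s)|.
\]
The $L^p$-norm of this maximum is at most $K_p\big(\sum_{k\ge0}(k+1)^{-p}\big)^{1/p}\le K_p$.
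\end{proof}

\section{A Conditional Hungarian Construction}\label{app:kmt}

We start from the following refinement of the inequality of \citet{kmt}.

\begin{lemma}[Theorem 1 in \citealp{mvz}]\label{lem:mvz}
For every $n$, a uniform sample $U$ and a Brownian bridge $B^\circ$ can be defined on one probability space such that, for $1\le d\le n$ and $x\ge0$,
\[
P\Big(\sup_{0\le u\le d/n}\big|\nu[0,u]-nu-\sqrt nB^\circ(u)\big|>K\log d+x\Big)\le Ke^{-x/K},
\]
and such that the same inequality holds for the supremum over $1-d/n\le u\le1$.
\end{lemma}

Take $d=\min(2^k,n)$ and $x=(k+1)z$, and sum over $k\ge0$. This shows that $\|\nu-\lambda-\sqrt nB^\circ\|_\ell$ has uniformly exponential tails, and hence is moderate.

The next lemma is the step that avoids the loss of $n^{-1/4}$. It adapts the dyadic scheme of \citet{kmt} to two Gaussian noises, one with the random intensity $\nu$ and one with the intensity $\lambda$.

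\begin{lemma}\label{lem:haar}
Let $U$ be a uniform sample and $g$ an independent standard normal vector in $\mathbb R^n$. On an extension of the probability space there is a Brownian motion $\Gamma$ with $\operatorname{Var}\Gamma(J)=\lambda(J)$ such that $\Gamma$ is independent of $U$, $\Gamma[0,1]=\sum_ig_i$, and $\|\nu^g-\Gamma\|_\ell$ is moderate.
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} Dyadic intervals are those of the form $[j2^{-i},(j+1)2^{-i})\subseteq[0,1)$. Almost surely, no $U_i$ is an end point of one. For a dyadic $I$ with left half $I'$ and right half $I''$, put
\[
\theta_I=\frac{\nu(I')}{\nu(I)},\qquad a_I=\frac{\nu(I')\nu(I'')}{\nu(I)},
\]
with $\theta_I=1/2$ and $a_I=0$ if $\nu(I)=0$. If $a_I>0$, define $\xi_I$ by
\begin{equation}\label{eq:xi}
\nu^g(I')=\theta_I\,\nu^g(I)+\sqrt{a_I}\,\xi_I .
\end{equation}
If $a_I=0$, take $\xi_I$ from an auxiliary i.i.d.\ standard normal family that is independent of everything else. Equation \eqref{eq:xi} holds in this case too.

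Condition on $U$. If $a_I>0$, then $\xi_I$ is a linear form in $g$. Its coefficient vector has length one and sum zero. It vanishes for points outside $I$ and is constant on the points of each half of $I$. Two dyadic intervals are nested or disjoint, so these vectors are orthogonal to each other and to $(1,\dots,1)$. Thus, given $U$, the variables $n^{-1/2}\sum_ig_i$ and $(\xi_I)_I$ are i.i.d.\ standard normal. In particular, they are jointly independent of $U$. L\'evy's midpoint construction
\[
\Gamma[0,1]=\sum_ig_i,\qquad\Gamma(I')=\tfrac12\Gamma(I)+\tfrac12\sqrt{\lambda(I)}\,\xi_I
\]
therefore defines a Brownian motion with intensity $\lambda$ that is independent of $U$.

Let $D=\nu^g-\Gamma$, so that $D[0,1]=0$. The law of the construction is invariant under the reflection $u\mapsto1-u$, which only changes the signs of the $\xi_I$ and relabels them. It thus suffices to show that $\sup_u|D[0,u]|/\ell(nu)$ is moderate.

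\emph{Step 2: The error in one bisection.} Let $\bar\nu=\nu-\lambda$ and $b_I=|\bar\nu(I')|+|\bar\nu(I'')|$. Then
\[
|\theta_I-\tfrac12|\le\frac{b_I}{\lambda(I)},\qquad
\big|\sqrt{a_I}-\tfrac12\sqrt{\lambda(I)}\big|\le\frac{2b_I}{\sqrt{\lambda(I)}}.
\]
If $\nu(I)\ge\lambda(I)/2$, the first inequality follows from $|\theta_I-\frac12|=|\bar\nu(I')-\bar\nu(I'')|/(2\nu(I))$. Otherwise $b_I\ge\lambda(I)/2$, and it is trivial. For the second, note that $xz/(x+z)$ has partial derivatives in $[0,1]$. Hence $|a_I-\lambda(I)/4|\le b_I$, and we divide by $\sqrt{a_I}+\frac12\sqrt{\lambda(I)}$.

By \eqref{eq:xi},
\[
e_I:=D(I')-\tfrac12D(I)=(\theta_I-\tfrac12)\,\nu^g(I)+\big(\sqrt{a_I}-\tfrac12\sqrt{\lambda(I)}\big)\xi_I ,
\]
and consequently
\begin{equation}\label{eq:eI}
|e_I|\le K\Big(\frac{\bar\nu(I')^2}{\lambda(I)}+\frac{\bar\nu(I'')^2}{\lambda(I)}+\frac{\nu^g(I)^2}{\lambda(I)}+\xi_I^2\Big).
\end{equation}

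\emph{Step 3: Sums along chains.} Define $k_0$ by $2^{k_0-1}\le n<2^{k_0}$, and let $P_k=[0,2^{k-k_0})$ for $1\le k\le k_0$. Then $k\le2^{k-1}\le\lambda(P_k)<2^k$. A \emph{$k$-cell} is a dyadic interval $I_0\subseteq P_k$ with $k\le\lambda(I_0)<2k$. The $k$-cells partition $P_k$, and there are at most $2^k$ of them.

Fix a $k$-cell $I_0$. Its \emph{chain} $\mathcal C$ consists of the dyadic intervals $I$ with $I_0\subseteq I\subseteq P_k$, and has at most $k$ members. Let $\mathbf v\in\mathbb R^{\mathcal C}$ be one of the four vectors with coordinates
\[
\frac{\bar\nu(I')}{\sqrt{\lambda(I)}},\qquad\frac{\bar\nu(I'')}{\sqrt{\lambda(I)}},\qquad\frac{\nu^g(I)}{\sqrt{\lambda(I)}},\qquad\xi_I\qquad(I\in\mathcal C).
\]
We show that every unit vector $\mathbf c=(c_I)$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp(\sqrt k\,\mathbf c\cdot\mathbf v)\le e^{Kk}.
\end{equation}
This is clear for the fourth vector. In the other cases, $\mathbf c\cdot\mathbf v$ equals $\int f\dd\bar\nu$ or $\int f\dd\nu^g$ for a deterministic $f$ with $|f|\le\sum_{I\in\mathcal C}|c_I|\ind_I/\sqrt{\lambda(I)}$. The lengths in a chain double at each step. Therefore
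\begin{gather*}
\sup f^2\le\sum_{I\in\mathcal C}\frac1{\lambda(I)}\le\frac2k,\\
\int f^2\dd\lambda\le\sum_{I,J\in\mathcal C}|c_Ic_J|\frac{\lambda(I\cap J)}{\sqrt{\lambda(I)\lambda(J)}}\le\sum_{j\in\mathbb Z}2^{-|j|/2}\le6.
\end{gather*}
Since $\sqrt k|f|\le\sqrt2$, both $\E e^{\sqrt k(f(U_1)-\E f(U_1))}$ and $\E e^{\sqrt kg_1f(U_1)}=\E e^{kf(U_1)^2/2}$ are at most $1+Kk\,\E f(U_1)^2\le1+6Kk/n$. Taking $n$th powers proves \eqref{eq:mgf}.

The unit sphere of $\mathbb R^{\mathcal C}$ has a $\frac12$-net of at most $5^k$ points, and the Euclidean norm $|\mathbf v|$ is at most twice the maximum of $\mathbf c\cdot\mathbf v$ over this net. So each of the four variables $\zeta=|\mathbf v|/(2\sqrt k)$ satisfies
\begin{equation}\label{eq:zeta}
\E e^{k\zeta}\le e^{Kk}.
\end{equation}
The same bound holds for the two variables
\[
\zeta=\frac1k\sum_i|g_i|\ind\{U_i\in I_0\}\qquad\text{and}\qquad\zeta=\frac1k\sup_{J\subseteq I_0}|\Gamma(J)|,
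\]
where $J$ runs over intervals. For the first, $\E e^{k\zeta}\le(1+K\lambda(I_0)/n)^n$. For the second, use the reflection principle and $\lambda(I_0)<2k$.

Let $\Xi$ be the maximum of $1$ and of these six variables over all $k$ and all $k$-cells. By \eqref{eq:zeta},
\[
P(\Xi>x)\le\sum_{k\ge1}6\cdot2^ke^{(K-x)k},\qquad x\ge1.
\]
So $\Xi$ has uniformly exponential tails and is moderate. In view of \eqref{eq:eI}, every $k$-cell $I_0$ and its chain $\mathcal C$ satisfy
\begin{equation}\label{eq:chain}
\sum_{I\in\mathcal C}|e_I|\le Kk\,\Xi^2,\qquad\sup_{J\subseteq I_0}|D(J)|\le2k\,\Xi .
\end{equation}
In particular, $|e_{P_k}|\le Kk\,\Xi^2$.

\emph{Step 4: Summation.} Let $u\in[0,1)$, let $k$ be minimal with $u\in P_k$, and let $I_0$ be the $k$-cell containing $u$. If $k\ge2$, then $nu\ge2^{k-2}$. So $k\le K\ell(nu)$ in all cases.

Let $\varphi_I$ be the tent function on $I$ with height one at the midpoint. Since $D[0,1]=0$, the linear interpolant of $D[0,\cdot\,]$ between the end points of $I_0$ takes at $u$ the value $\sum_{I\supsetneq I_0}\varphi_I(u)e_I$. By \eqref{eq:chain}, this value differs from $D[0,u]$ by at most $4k\,\Xi$, and the intervals $I\subseteq P_k$ contribute at most $Kk\,\Xi^2$ to it. The remaining intervals are the $P_j$ with $j>k$, for which $\varphi_{P_j}(u)\le2^{k-j+1}$. They contribute at most $K\Xi^2\sum_{j>k}j2^{k-j}\le Kk\,\Xi^2$. Altogether, $|D[0,u]|\le K\Xi^2\ell(nu)$.
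\end{proof}

\begin{lemma}\label{lem:kmt}
For every $n$ there is a probability space carrying uniform samples $U$ and $\wt U$, multinomial weights $w$, and a Brownian bridge $B^\circ$, with the following properties. The vector $w$ is independent of $U$, the pair $(\wt U,B^\circ)$ is independent of $U$, and
\[
\|\nu^w-\nu-\sqrt nB^\circ\|_\ell\qquad\text{and}\qquad\|\wt\nu-\lambda-\sqrt nB^\circ\|_\ell
\]
are moderate. Here $\wt\nu$ is the counting measure of $\wt U$.
\end{lemma}

\begin{proof}
Take a uniform sample $U$, a standard normal variable $\xi$, and a pair $(U',B')$ as in Lemma~\ref{lem:mvz}, all three independent. Let $\nu'$ be the counting measure of $U'$, and put
\[
w_j'=\nu'\big(\tfrac{j-1}n,\tfrac jn\big],\qquad g_j'=\sqrt n\,B'\big(\tfrac{j-1}n,\tfrac jn\big]+\frac{\xi}{\sqrt n},\qquad1\le j\le n.
\]
Then $w'$ is multinomial, and $g'$ is a standard normal vector with sum $\sqrt n\,\xi$. If $U_i$ has rank $j$ in $U$, set $w_i=w_j'$ and $g_i=g_j'$. Each of $w'$ and $g'$ is exchangeable. So $w$ is multinomial and independent of $U$, and $g$ is standard normal and independent of $U$.

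Let $\Gamma$ be given by Lemma~\ref{lem:haar}, and put $B^\circ(u)=n^{-1/2}\Gamma[0,u]-u\xi$. Since $\Gamma[0,1]=\sqrt n\,\xi$, this is a Brownian bridge. It is a function of $\Gamma$ and hence independent of $U$. With $F_n(u)=\nu[0,u]/n$, the definitions give
\begin{align*}
(\nu^w-\nu-\sqrt nB^\circ)[0,u]
&=(\nu'-\lambda-\sqrt nB')[0,F_n(u)]\\
&\quad+(\nu^g-\Gamma)[0,u]-\sqrt n\,(F_n(u)-u)\,\xi .
\end{align*}
The second term is controlled by Lemma~\ref{lem:haar}. The supremum of the modulus of the third is moderate by the Dvoretzky--Kiefer--Wolfowitz inequality. For the first term, let
\[
\Theta=\sup_{0<u<1}\max\Big(\frac{F_n(u)}u,\frac{1-F_n(u)}{1-u}\Big)\ge1.
\]
The two ratios are a reverse martingale and a martingale, both with mean one. Hence $P(\Theta>x)\le2/x$, and $\log\Theta$ is moderate. Moreover,
\[
\ell\big(n\min(F_n(u),1-F_n(u))\big)\le(1+\log\Theta)\,\ell\big(n\min(u,1-u)\big).
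\]
As $\|\nu'-\lambda-\sqrt nB'\|_\ell$ is moderate, so is $\|\nu^w-\nu-\sqrt nB^\circ\|_\ell$.

Finally, using independent randomization, draw $\wt U$ from the conditional law of the sample given the bridge in Lemma~\ref{lem:mvz}, evaluated at $B^\circ$. Then $(\wt U,B^\circ)$ is independent of $U$ and has the joint law of that lemma. Hence $\|\wt\nu-\lambda-\sqrt nB^\circ\|_\ell$ is moderate.
\end{proof}

\end{document}
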